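\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{ex}{Example}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\mm}{\mathbf{m}}
\newcommand{\MM}{\mathbf{M}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dv}{\operatorname{div}}

\title{A sharp threshold for the weak stability of the solution set of quasi-variational inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Obstacle-type quasi-variational inequalities for a linear second order elliptic operator $A$ are considered, with forcing terms $0<\nu\le f\le F$. The obstacle map $\Phi$ is increasing, subhomogeneous and uniformly positive, and satisfies $-K\le A\Phi(\cdot)\le\mu$. Either the domain and the coefficients are regular, or $\Phi$ depends only on interior values. It is shown that for $\mu\le\nu$ the solution set, which may be a continuum, is continuous under weak convergence of $f$, so that optimal controls exist in $L^2$. For every $\mu>\nu$ both conclusions can fail. For $\mu<\nu$ the solution set is Lipschitz continuous with respect to an $L^p$ norm with finite $p$. For the Laplacian, $p$ is of order $\sqrt{(F+K)/(\nu-\mu)}$, and this order cannot be improved in general.
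\end{abstract}

\section{Introduction}

Quasi-variational inequalities (QVIs) of obstacle type describe situations in which the constraint reacts to the state, as in impulse control \cite{BL} or in the forming of a membrane against a compliant mold \cite{AHR19}. They often have many solutions. If the obstacle map $\Phi$ is increasing, the solution set $\Q(f)$ for a forcing term $f$ has a minimal element $\mm(f)$ and a maximal element $\MM(f)$ \cite{Tartar}, and these can serve as the states of an optimal control problem.

Such control problems were introduced by Alphonse, Hinterm\"uller and Rautenberg \cite{AHR}. They proved that $\mm$ and $\MM$ are continuous under \emph{uniform} convergence of forcing terms $f\ge\nu>0$, provided that $\Phi$ is subhomogeneous and has certain continuity properties. Christof and Wachsmuth \cite{CW} removed the continuity assumption and obtained local Lipschitz estimates, again for the $L^\infty$ norm of $f$. Stability in $H^{-1}$ is known under a smallness condition on the Lipschitz constant of $\Phi$ \cite{W,AHRW}, which forces the solutions in question to be isolated. For a continuum of solutions, these results require uniform convergence. Accordingly, the existence theorem of \cite{AHR} asks for compactness of the controls in $L^\infty$, and this excludes the usual $L^2$ cost with box constraints.

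Of the four monotone cases treated in \cite{AHR}, two need only convergence in $L^2$. The other two, $\mm$ along decreasing sequences and $\MM$ along increasing ones, use uniform convergence. We ask whether this is necessary, and when weak convergence is enough.

The answer is governed by $A\Phi(v)$, the load needed to press a membrane into the shape of the obstacle. Let $A$ be a linear second order elliptic operator with Dirichlet conditions, and let $\nu\le f\le F$. Let $\Phi$ be increasing, subhomogeneous and uniformly positive, with $-K\le A\Phi(\cdot)\le\mu$. Suppose also that the domain and the coefficients are regular, or that $\Phi$ depends only on interior values. There are three regimes.
\begin{itemize}
\item If $\mu<\nu$, then $\Q$ is H\"older continuous with respect to the $H^{-1}$ norm of $f$, and Lipschitz continuous with respect to an $L^p$ norm with $p<\infty$. With $\kappa=(F+K)/(\nu-\mu)$ one may take $p=C\kappa$, and $p=C\sqrt\kappa$ for the Laplacian. The latter order is optimal.
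\item If $\mu=\nu$, then $\Q$ has a logarithmic modulus of continuity with respect to the $H^{-1}$ norm. For the Laplacian we determine the best modulus that is uniform in $\Phi$, up to a doubly logarithmic factor.
\item If $\mu>\nu$, then for the Laplacian on a ball there is a Lipschitz map $\Phi$ for which $\mm$ and $\MM$ are discontinuous in every $L^p$, $p<\infty$, and a control problem with $L^2$ cost has no solution.
\end{itemize}
The positive results need no smallness, concavity or continuity of $\Phi$.

We use the scaling argument of \cite{AHR,CW}, which goes back to Laetsch \cite{Laetsch}. It requires pointwise ordered forcing terms. The new ingredient is a comparison principle for the ordinary obstacle problem that tolerates errors which are small only in a weak norm. It rests on a lower bound for the torsion function of the non-contact set. The resulting linear estimate is related to the boundary Harnack inequalities with right-hand side of \cite{AS,AKS,RT}. Those assume a Lipschitz or NTA domain, with a restriction on its slope or on the growth of solutions, whereas no regularity of the free boundary is available here. A free boundary solution is used in place of boundary regularity in \cite{MTV}, for harmonic functions and Bernoulli-type problems. One of our counterexamples relies on the persistence of acute corners, which is known from Hele-Shaw flow \cite{KLV}.

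Section \ref{s:problem} fixes the setting and section \ref{s:example} gives an example. The torsion function is estimated in section \ref{s:torsion}, and the comparison principle is proved in section \ref{s:comparison}. Section \ref{s:stability} contains the stability theorem and the counterexamples, and section \ref{s:control} treats the control problem.

\subsection*{Notation}
Throughout, $\Omega\subset\mathbb R^N$, $N\ge2$, is a bounded Lipschitz domain, $V=H_0^1(\Omega)$, $H=L^2(\Omega)$, and $H^+$ is the cone of non-negative elements of $H$. We write $\|\cdot\|_p$ for the norm of $L^p(\Omega)$, $[v]_E$ for the mean of $v$ over $E$, and $P_{[a,b]}$ for the projection of $\mathbb R$ onto $[a,b]$. Balls $B_r$ without a stated center are centered at the origin.

\section{The QVI and its control problem}\label{s:problem}

\subsection{Preliminaries}
Let $a_{ij},a_0\in L^\infty(\Omega)$, with $(a_{ij})$ uniformly elliptic and $a_0\ge0$, and define
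\[
\langle Av,w\rangle=\int_\Omega\sum_{i,j}a_{ij}\,\partial_jv\,\partial_iw+a_0vw,\qquad v\in H^1(\Omega),\ w\in V.
\]
We write $A^{-1}:V'\to V$ for the solution operator of the Dirichlet problem and set $e:=A^{-1}1$. By \cite[Theorems 8.16 and 8.29]{GT}, there is $\alpha>0$ such that
\begin{equation}\label{e:DG}
\|A^{-1}h\|_\infty\le C_p\|h\|_{W^{-1,p}(\Omega)}\ \ (p>N),\qquad \|A^{-1}h\|_{C^\alpha(\overline\Omega)}\le C\|h\|_{2N}.
\end{equation}
In particular $e\in C(\overline\Omega)$ vanishes on $\partial\Omega$. It is positive in $\Omega$.

There are $R\ge2$ and $c_1\in(0,1]$, depending only on $N$ and the bounds for the coefficients, such that the following hold for non-negative continuous $H^1$ functions $z$, whenever $r\le1$ and $B_{4r}(x)\subset\Omega$:
\begin{align}
|Az|\le\Lambda\text{ in }B_{4r}(x)&\ \Longrightarrow\ \sup_{B_r(x)}z\le\frac R2\Big(\inf_{B_r(x)}z+\Lambda r^2\Big),\label{e:harnack}\\
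Az\ge1\text{ in }B_r(x)&\ \Longrightarrow\ z(x)\ge c_1r^2.\label{e:loc}
\end{align}
The first is Harnack's inequality \cite[Theorems 8.17 and 8.18]{GT}. For the second, let $w\in H^1_0(B_{r/2}(x))$ solve $Aw=1$. Testing with a cutoff function gives $\|\nabla w\|_2^2\ge cr^{N+2}$, so $\int w=\langle Aw,w\rangle\ge cr^{N+2}$. Since $z\ge w$, the weak Harnack inequality yields \eqref{e:loc}.

For $f\in V'$ and $\psi\in H^+$, let $S(f,\psi)$ be the unique solution of
\[
y\in V,\quad y\le\psi,\quad\langle Ay-f,v-y\rangle\ge0\quad\forall v\in V,\ v\le\psi .
\]
We use the following standard facts; see \cite[Chapters 4 and 5]{Rodrigues}. The map $S$ is increasing in both arguments, $S(tf,t\psi)=tS(f,\psi)$ for $t>0$, and $0\le S(f,\psi)\le A^{-1}f$ if $f\ge0$. If $\psi\in H^1(\Omega)$ and $f,A\psi\in L^\infty(\Omega)$, then $y=S(f,\psi)$ satisfies the Lewy--Stampacchia inequality and the complementarity condition
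\begin{equation}\label{e:LS}
\min(f,A\psi)\le Ay\le f\ \text{ in }\Omega,\qquad Ay=f\ \text{ in }\{y<\psi\}.
\end{equation}
In this case $y\in C(\overline\Omega)$ and $\psi\in C(\Omega)$. If moreover $A=-\Delta$, $B\Subset\Omega$ is a ball and $0\le W\in C^{1,1}(\overline B)$, then
\begin{equation}\label{e:barrier}
\Delta W\le f-A\psi\text{ in }B,\quad\psi-y\le W\text{ on }\partial B\quad\Longrightarrow\quad\psi-y\le W\text{ in }B,
\end{equation}
because $\psi-y-W$ is subharmonic where it is positive.

\subsection{Problem formulation}
Fix constants $0<\nu<F$ and let $\U:=\{f\in L^\infty(\Omega):\nu\le f\le F\}$. Given $\Phi:H^+\to H^+$ and $f\in\U$, the QVI reads
\begin{equation}\tag{$\mathrm{P_{QVI}}$}
\text{find }y\in V\cap H^+\text{ such that }y=S(f,\Phi(y)).
\end{equation}
Its solution set is denoted by $\Q(f)$.

\begin{assumption}\label{a:1}
The map $\Phi$ is increasing, and $\Phi(tv)\le t\Phi(v)$ for all $t\ge1$ and $v\in H^+$. There are $k>0$, $K\ge0$ and $\mu\in\mathbb R$ such that, whenever $0\le v\le2Fe$,
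\[
\Phi(v)\in H^1(\Omega),\qquad\Phi(v)\ge k,\qquad-K\le A\Phi(v)\le\mu .
\]
\end{assumption}

\begin{assumption}\label{a:2}
One of the following holds.
\begin{itemize}
\item[(a)] There is an open set $\omega\Subset\Omega$ such that $\Phi(v)$ depends only on $v|_\omega$.
\item[(b)] $\partial\Omega$ is of class $C^{1,1}$ and the $a_{ij}$ are Lipschitz. We then set $\omega:=\Omega$.
\end{itemize}
\end{assumption}

In both cases, $v\le w$ in $\omega$ implies $\Phi(v)\le\Phi(w)$. We use the Birkhoff--Tartar theorem \cite{Tartar} in the following form (see also \cite{AHR}). If $0\le\underline z\le\overline z$ satisfy $\underline z\le S(f,\Phi(\underline z))$ and $S(f,\Phi(\overline z))\le\overline z$, then $\Q(f)\cap[\underline z,\overline z]$ is non-empty and has a smallest and a largest element. Since $\Q(f)\subset[0,Fe]$, the choice $\underline z=0$, $\overline z=Fe$ gives $\mm(f)$ and $\MM(f)$. The control problem of \cite{AHR}, in reduced form, is
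\begin{equation}\label{e:P}\tag{$\mathbb P$}
\text{minimize }J_1(\mm(f),\MM(f))+J_2(f)\quad\text{subject to }f\in U_{\rm ad}\subset\U .
\end{equation}

Perturbations will be measured through the linear equation, by
\[
|h|_\omega:=\|A^{-1}h\|_\infty+\|(A^{-1}h)/e\|_{L^\infty(\omega)} .
\]
Assumption \ref{a:2} ensures that this norm is weak.

\begin{lem}\label{l:norm}
Under Assumption \ref{a:2} there is $\vartheta\in(0,1)$ such that, for $h\in L^\infty(\Omega)$,
\[
|h|_\omega\le C\|h\|_{2N}\qquad\text{and}\qquad|h|_\omega\le C\|h\|_\infty^{1-\vartheta}\|h\|_{V'}^\vartheta .
\]
\end{lem}
\begin{proof}
Let $\zeta=A^{-1}h$. In case (a) we have $|h|_\omega\le C\|\zeta\|_\infty$, and we interpolate between \eqref{e:DG} and $\|\zeta\|_2\le C\|h\|_{V'}$. In case (b), Hopf's lemma gives $e\ge c\operatorname{dist}(\cdot,\partial\Omega)$, so $|h|_\omega\le C\|\nabla\zeta\|_\infty$. The $W^{2,2N}$ estimate gives $\|\nabla\zeta\|_{C^{1/2}(\overline\Omega)}\le C\|h\|_{2N}$, and we interpolate with $\|\nabla\zeta\|_2\le C\|h\|_{V'}$.
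\end{proof}

\section{An example with a continuum of solutions}\label{s:example}

Let $A=-\Delta$, let $E\Subset\Omega$ be open, and let $0<k<k'$. Consider a membrane pressed against a flat plate. The height of the plate follows the mean displacement over the patch $E$, between two stops:
\[
\Phi(v)=P_{[k,k']}([v]_E).
\]
Assumption \ref{a:1} holds with $K=\mu=0$, and Assumption \ref{a:2}(a) holds with $\omega=E$. Suppose that $k'<\nu\operatorname{dist}(E,\partial\Omega)^2/(2N)$. Then \eqref{e:barrier} with $W=\nu|x-x_0|^2/(2N)$, $x_0\in E$, shows that $S(f,t)=t$ on $E$ for $t\le k'$. Hence $\Q(f)=\{S(f,t):k\le t\le k'\}$ for every $f\in\U$. For large $k'$, the maximal solution corresponds to the largest height at which the contact set still contains $E$, or to the height $k$ if there is none. It is then determined by the position of a free boundary.

More generally, Assumption \ref{a:1} holds with some $K$ and $\mu$ for molds with finitely many modes, $\Phi(v)=\sum_jP_{[k_j,k_j']}([v]_{E_j})\psi_j$. Here $0<k_j<k_j'$, and the $\psi_j\in H^1(\Omega)$ are non-negative, with $A\psi_j\in L^\infty(\Omega)$ and $\inf\sum_j\psi_j>0$.

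\section{The torsion function of the non-contact set}\label{s:torsion}

In this section and the next we fix $\psi\in H^1(\Omega)$ and $f\in L^\infty(\Omega)$ with
\begin{equation}\label{e:standing}
\psi\ge k,\qquad0\le f\le2F,\qquad0<\sigma\le f-A\psi\le\Lambda .
\end{equation}
The constants $c,C$ may depend on $\Omega,A,\omega,k,F,\Lambda$, but \emph{not on $\sigma$}, $\psi$ or $f$. Let
\[
u:=\psi-S(f,\psi),\qquad D:=\{x\in\Omega:u(x)>0\}.
\]
By \eqref{e:LS}, $0\le-Au\le\Lambda$ in $\Omega$ and $-Au\ge\sigma$ in $D$. Let $G_Dh\in H_0^1(D)$, extended by zero, solve $AG_Dh=h$ in $D$. The torsion function of $D$ is $\tau:=G_D1$. Since $D$ may be irregular, we record a suitable maximum principle.

\begin{lem}\label{l:mp}
Let $O\subset D$ be open, let $w\in H^1(\Omega)$ be continuous on $\overline O$, and let $v\in H^1_0(D)\cap C(D)$. Suppose that $A(w-v)\le0$ in $O$, $w\le0$ on $\partial O\cap\partial D$, and $w\le v$ on $\partial O\cap D$. Then $w\le v$ in $O$.
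\end{lem}
\begin{proof}
Let $\eps>0$ and $\varphi=(w-v-\eps)^+|_O$. Choose $v_n\in C_c^\infty(D)$ with $v_n\to v$ in $H^1$. The functions $\min\{\varphi,(w-v_n-\eps)^+\}$ have compact support in $O$ and converge to $\varphi$ in $H^1(O)$. Hence $\varphi\in H^1_0(O)$, and testing with $\varphi$ gives $\varphi=0$.
\end{proof}

Let $\Omega_0:=\{e\ge k/(4F)\}$, a compact subset of $\Omega$. Since $u\ge k-2Fe$, we have $u>k/2$ outside $\Omega_0$ and $u\ge k/2$ on $\partial\Omega_0$. Fix $\chi\in C_c^\infty(\Omega)$ with $0\le\chi\le1$ and $\chi=1$ near $\Omega_0$, and put $\Omega_1:=\operatorname{supp}\chi$. Fix $r_0\le1$ such that $4r_0<\operatorname{dist}(\Omega_1,\partial\Omega)$ and $s_0:=R\Lambda r_0^2\le\min\{1,k/2\}$. For $x\in D\cap\Omega_1$ define
\[
r(x):=\Big(\frac{\min\{u(x),s_0\}}{R\Lambda}\Big)^{1/2},\qquad B(x):=B_{r(x)}(x).
\]
As in the usual proof of quadratic growth \cite{Caffarelli}, \eqref{e:harnack} gives
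\begin{equation}\label{e:whitney}
u(x)/R\le u\le Ru(x)\quad\text{in }B(x).
\end{equation}
In particular $\overline{B(x)}\subset D$. Finally, let $D_j:=\{0<u\le R^{-j}s_0\}\subset\Omega_0$ for $j\ge0$.

The next lemma shows that $\tau$ vanishes more slowly than $u$ at the free boundary, by a definite power.

\begin{lem}[\textsc{General operators}]\label{l:general}
We have $\tau\ge ce$ in $\{u\ge s_0\}$, and
\begin{equation}\label{e:growth}
\tau\ge c\,u^{1-\gamma}\quad\text{in }D_0
\end{equation}
with $\gamma=c_0\sigma/\Lambda$. Here $c_0\in(0,1/2]$ depends only on $N$ and the bounds for the coefficients.
\end{lem}
\begin{proof}
By \eqref{e:loc} and \eqref{e:whitney}, $\tau(x)\ge c_1r(x)^2$ for $x\in D\cap\Omega_0$. Thus $\tau\ge ce$ in $\Omega_0\cap\{u\ge s_0\}$, with some $c\le1$. Lemma \ref{l:mp} with $O=\Omega\setminus\Omega_0$, $w=ce$ and $v=\tau$ gives the first claim.

The same bound shows that $\tau\ge m_0u$ in $D_0$, where $m_0=c_1/(R\Lambda)$. Suppose that $\tau\ge m_ju$ in $D_j$, and let $x\in D_{j+1}$. Then $B(x)\subset D_j$ by \eqref{e:whitney}. In this ball $z=\tau-m_ju$ satisfies $z\ge0$ and $Az\ge m_j\sigma$. By \eqref{e:loc},
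\[
z(x)\ge c_1m_j\sigma r(x)^2=m_0\sigma\,m_ju(x).
\]
By induction, $\tau\ge m_0(1+m_0\sigma)^ju$ in $D_j$. Since $m_0\sigma\le1$, we have $1+m_0\sigma\ge2^{m_0\sigma}=R^\gamma$, with $c_0=c_1\log2/(R\log R)$. In $D_j\setminus D_{j+1}$ we have $R^j>s_0/(Ru)$, and therefore $\tau\ge m_0(s_0/R)u^{1-\gamma}$.
\end{proof}

For the Laplacian the exponent can be improved to its optimal order. In the spirit of Bernstein's method, we construct a subsolution from $u$ and $|\nabla u|^2$. As $\Delta u$ is only measurable, an error in divergence form appears, and we absorb it by duality.

\begin{lem}[\textsc{The Laplacian}]\label{l:laplace}
If $A=-\Delta$, then \eqref{e:growth} holds with $\gamma=c_0\sqrt{\sigma/\Lambda}$, where $c_0\in(0,1/2]$ depends only on $N$.
\end{lem}
\begin{proof}
Dividing $u$, $s_0$ and $\sigma$ by $\Lambda$, we may assume $\Lambda=1$. Put $\lambda=\sqrt\sigma$ and $q=\Delta u$, so that $\lambda^2\le q\le1$ in $D$. Note that $u\in W^{2,p}_{\rm loc}(\Omega)$ for all $p<\infty$. For $\eta\in(0,1/6]$, to be fixed below, let
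\[
c_0=\frac{\eta}{24+20\sqrt N},\qquad\gamma=c_0\lambda,\qquad\rho=\lambda u+|\nabla u|^2,\qquad w=(u+\eta\rho)\rho^{-\gamma}\quad\text{in }D.
\]
We write $c_N,C_N$ for positive constants that depend only on $N$, and not on $\eta$.

Step 1: \emph{A differential inequality.} We have
\[
\nabla w=\rho^{-\gamma}\nabla u+b\nabla\rho,\qquad b:=\rho^{-\gamma}\big(\eta(1-\gamma)-\gamma u/\rho\big).
\]
Since $\gamma u/\rho\le c_0\le\eta/4$ and $\gamma\le1/4$, it follows that $\eta/2\le\rho^\gamma b\le\eta$. Set $X:=2bq\nabla u$. For smooth $u$ we have $\Delta\rho=\lambda q+2|D^2u|^2+2\nabla u\cdot\nabla q$, and hence
\begin{equation}\label{e:identity}
\begin{split}
\Delta w-\dv X={}&\rho^{-\gamma}q+b\big(\lambda q+2|D^2u|^2-2q^2\big)\\
&-\gamma\rho^{-\gamma-1}\nabla\rho\cdot\nabla u+\nabla b\cdot\nabla\rho-2q\nabla b\cdot\nabla u .
\end{split}
\end{equation}
The right-hand side is a polynomial of degree two in $D^2u$ whose coefficients are continuous in $(u,\nabla u)$. By mollification, \eqref{e:identity} therefore holds for our $u$, in the sense of distributions in $D$.

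Let $T=\lambda+|D^2u|$. Then $|\nabla u|\le\rho^{1/2}$, $|\nabla\rho|\le2T\rho^{1/2}$ and $q\le\sqrt NT$. Furthermore,
\[
\nabla b=\rho^{-\gamma-1}\Big(-\gamma\nabla u+\big(\gamma(1+\gamma)u/\rho-\eta\gamma(1-\gamma)\big)\nabla\rho\Big),
\]
so $|\nabla b|\le5c_0T\rho^{-\gamma-1/2}$. The second line of \eqref{e:identity} is thus bounded in modulus by
\[
(12+10\sqrt N)c_0T^2\rho^{-\gamma}\le\eta\big(\lambda^2+|D^2u|^2\big)\rho^{-\gamma}.
\]
Using $\lambda^2\le q$ and $q^2\le q$, we conclude that
\begin{equation}\label{e:subsol}
\Delta w-\dv X\ge(1-3\eta)q\rho^{-\gamma}\ge\tfrac12q\rho^{-\gamma}\quad\text{in }D.
\end{equation}

Step 2: \emph{Testing.} We may assume $D_0\ne\emptyset$. A Harnack chain and the interior gradient estimate then give $u+|\nabla u|\le C$ in $\Omega_1$. For $x\in D_0$, the gradient estimate in $B(x)$ and \eqref{e:whitney} give $|\nabla u(x)|\le C_Nr(x)$, so $\rho\le C_Nu$ in $D_0$. Also $\rho^{-\gamma}\le\lambda^{-\lambda}u^{-\gamma}\le2u^{-\gamma}$ in $D$. Hence
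\begin{equation}\label{e:bounds}
c_Nu^{1-\gamma}\le w\le C_Nu^{1-\gamma},\qquad|X|\le C_N\eta\,q\rho^{-\gamma}r(x)\qquad\text{in }D_0 .
\end{equation}
It follows that $w+|X|\le C$ and $|\nabla w|\le C(1+|D^2u|)$ in $D\cap\Omega_1$, and that $\chi w$ tends to zero at $\partial D$. Thus $\chi w\in H_0^1(D)$.

For $0\le v\in C_c^\infty(D)$, testing \eqref{e:subsol} with $\chi v$ gives
\begin{equation}\label{e:tested}
\int_D\nabla(\chi w)\cdot\nabla v+\frac12\int_D\chi q\rho^{-\gamma}v\le\int_D(\chi X+2w\nabla\chi)\cdot\nabla v+\int_D(X\cdot\nabla\chi+w\Delta\chi)v .
\end{equation}
By density and Fatou's lemma, this holds for all $0\le v\in H^1_0(D)$, and every term is finite. We choose $v=G_D\varphi$ with $0\le\varphi\in C_c^\infty(\{0<u<s_0/R\})$. The first term of \eqref{e:tested} then equals $\int w\varphi$.

Step 3: \emph{Absorption.} Let $x\in D\cap\Omega_1$. In $B(x)$, the function $v$ is the sum of the Green potential of $\varphi$ in that ball and a harmonic function lying between $0$ and $v$. Therefore
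\begin{equation}\label{e:gradv}
|\nabla v(x)|\le\frac{Nv(x)}{r(x)}+C_N\int_{B(x)}|x-x'|^{1-N}\varphi(x')\,dx' .
\end{equation}
If $u(x)>s_0$, then $r(x)=r_0$, and $B(x)$ does not meet the support of $\varphi$. So the set $\{u>s_0\}$ contributes at most $C\int v$ to the right-hand side of \eqref{e:tested}.

Near $D_0$ we have $\chi=1$. By \eqref{e:bounds} and \eqref{e:gradv}, the contribution of $D_0$ is at most
\[
C_N\eta\int_{D_0}q\rho^{-\gamma}v+C_N\eta\int_{D_0}u(x)^{1/2-\gamma}\int_{B(x)}|x-x'|^{1-N}\varphi(x')\,dx'\,dx .
\]
In the double integral, \eqref{e:whitney} gives $u(x)\le Ru(x')$ and $|x-x'|\le u(x')^{1/2}$. By Fubini's theorem, the second term is at most $C_N\eta\int u^{1-\gamma}\varphi$. If $\eta$ is small in terms of $N$, both terms are absorbed by the left-hand side of \eqref{e:tested}, and we obtain
\[
\int u^{1-\gamma}\varphi\le C\int v=C\int\tau\varphi .
\]
Since $\varphi$ is arbitrary, \eqref{e:growth} holds in $\{0<u<s_0/R\}$. In the rest of $D_0$ it follows from the bound $\tau\ge m_0u$ in the proof of Lemma \ref{l:general}.
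\end{proof}

From now on we write
\begin{equation}\label{e:gamma}
\gamma=c_0(\sigma/\Lambda)^\beta,\qquad\beta=\tfrac12\ \text{ if }A=-\Delta,\qquad\beta=1\ \text{ otherwise},
\end{equation}
with $c_0$ taken from the corresponding lemma.

\section{Comparison for unordered forcing terms}\label{s:comparison}

We first show that the potential of a weakly small function is small compared with $\tau$, up to the free boundary.

\begin{prop}\label{p:linear}
Let \eqref{e:standing} and Assumption \ref{a:2} hold. For $h\in L^\infty(\Omega)$ we have $|G_Dh|\le2\|A^{-1}h\|_\infty$ in $\Omega$, and $|G_Dh|\le\delta(h)\,\tau$ in $\omega$, where
\begin{equation}\label{e:delta}
\delta(h):=\min\Big\{\frac C\sigma\|h\|_\infty^{1-\gamma}|h|_\omega^\gamma,\ C_\sigma\|h\|_{N/\gamma}\Big\}.
\end{equation}
The constant $C_\sigma$ depends also on $\sigma$.
\end{prop}
\begin{proof}
Let $h\ne0$, $\zeta=A^{-1}h$ and $\eps=\|\zeta\|_\infty$.

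Step 1: \emph{Away from the free boundary.} Apply Lemma \ref{l:mp} with $O=D$ and $v=\pm G_Dh$, first with $w=\pm\zeta-\eps$ and then with $w=\pm\zeta-(4F/k)\eps e$. Since $\Omega\setminus D\subset\Omega_0$, we obtain $|G_Dh-\zeta|\le\eps\min\{1,4Fe/k\}$. This proves the first claim. Together with Lemma \ref{l:general}, it also gives
\begin{equation}\label{e:far}
|G_Dh|\le C|h|_\omega\,\tau\quad\text{in }\omega\cap\{u\ge s_0\}.
\end{equation}

Step 2: \emph{Near the free boundary.} Let $s=s_0\eps/(\|h\|_\infty\|e\|_\infty)\le s_0$ and $\delta=C_1\sigma^{-1}\|h\|_\infty s^\gamma$. If $C_1$ is large, then \eqref{e:growth} and $\sigma\le\Lambda$ give, in $\{s\le u\le s_0\}$,
\[
\delta\tau\ge cC_1\sigma^{-1}\|h\|_\infty s\ge2\eps+\sigma^{-1}\|h\|_\infty s\ge|G_Dh|+\sigma^{-1}\|h\|_\infty s .
\]
In $O=\{0<u<s\}$ we use $u$ itself as a barrier. Put $w=\sigma^{-1}\|h\|_\infty u$ and $v=\delta\tau\pm G_Dh$. Then $A(w-v)\le-\|h\|_\infty-\delta\mp h\le0$ in $O$. Moreover $w=0$ on $\{u=0\}$ and $w\le v$ on $\{u=s\}$. Lemma \ref{l:mp} gives $v\ge w\ge0$ in $O$. Altogether,
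\begin{equation}\label{e:near}
|G_Dh|\le\frac C\sigma\|h\|_\infty^{1-\gamma}\|A^{-1}h\|_\infty^\gamma\,\tau\quad\text{in }D_0 .
\end{equation}
Since $|h|_\omega\le C\|h\|_\infty$, \eqref{e:far} and \eqref{e:near} give the first bound in \eqref{e:delta}.

Step 3: \emph{The $L^p$ bound.} Let $p=N/\gamma\ge2N$. Extend $h$ by zero and let $h^j$ be its mollification at scale $2^{-j}$. Then $h=\sum_{j\ge0}h_j$ in $L^p$, where $h_0=h^0$ and $h_j=h^j-h^{j-1}$, and
\[
\|h_j\|_\infty\le C_p2^{j\gamma}\|h\|_p,\qquad\|h_j\|_{W^{-1,p}(\Omega)}\le C_p2^{-j}\|h\|_p .
\]
By \eqref{e:DG} and \eqref{e:near}, $|G_Dh_j|\le C_\sigma2^{-j\gamma^2}\|h\|_p\,\tau$ in $D_0$, and we sum over $j$. In $\omega\cap\{u\ge s_0\}$ we use \eqref{e:far} and Lemma \ref{l:norm}.
\end{proof}

\begin{thm}[\textsc{Comparison principle}]\label{t:comp}
Let \eqref{e:standing} and Assumption \ref{a:2} hold. Let $g,h\in L^\infty(\Omega)$ and $\delta\ge\delta(h)$ satisfy $g\le f-\delta+h$. Then
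\[
S(g,\psi)\le S(f,\psi)\ \text{ in }\omega,\qquad S(g,\psi)\le S(f,\psi)+2\|A^{-1}h\|_\infty\ \text{ in }\Omega .
\]
\end{thm}
\begin{proof}
The function $w=S(g,\psi)-S(f,\psi)$ is continuous on $\overline\Omega$ and non-positive on $\overline\Omega\setminus D$. By \eqref{e:LS}, $Aw\le g-f\le h-\delta$ in $D$. Lemma \ref{l:mp} gives $w\le G_Dh-\delta\tau$ in $\Omega$, and Proposition \ref{p:linear} applies.
\end{proof}

\section{Weak perturbations of the QVI}\label{s:stability}

\subsection{Stability}
For $f,g\in\U$, let $d(f,g)$ be the Hausdorff distance between $\Q(f)$ and $\Q(g)$ in $L^\infty(\Omega)$. It controls the extremal solutions. Indeed, every element of $\Q(f)$ lies between $\mm(g)-d(f,g)$ and $\MM(g)+d(f,g)$, and the same holds with $f$ and $g$ exchanged. Hence
\[
\|\mm(f)-\mm(g)\|_\infty\le d(f,g),\qquad\|\MM(f)-\MM(g)\|_\infty\le d(f,g).
\]

\begin{thm}\label{t:main}
Let Assumptions \ref{a:1} and \ref{a:2} hold with $\mu\le\nu$, and let $f,g\in\U$. Let $\vartheta$ be as in Lemma \ref{l:norm}, and let $c_0,\beta$ be as in \eqref{e:gamma}.
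\begin{itemize}
\item[(i)] If $L:=\log(1/\|f-g\|_{V'})\ge L_0$, then
\[
d(f,g)\le C\Big(\frac{\log L}{L}\Big)^{1/\beta}.
\]
\item[(ii)] Suppose that $\mu<\nu$. Put $\kappa=(F+K)/(\nu-\mu)$, $\gamma=c_0(2\kappa)^{-\beta}$ and $p=N/\gamma$. Then
\[
d(f,g)\le C\|f-g\|_{V'}^{\vartheta\gamma}\qquad\text{and}\qquad d(f,g)\le C\|f-g\|_p .
\]
\item[(iii)] If $f_n\in\U$ and $f_n\rightharpoonup f$ in $L^2(\Omega)$, then $\Q(f_n)\to\Q(f)$ in the Hausdorff distances of $L^\infty(\Omega)$ and of $V$. Moreover, $\mm(f_n)\to\mm(f)$ and $\MM(f_n)\to\MM(f)$ strongly in both spaces.
\end{itemize}
The constants $C$ and $L_0$ depend on $\Phi$ only through $k,K,\omega$ and, in (ii), $\mu$.
\end{thm}
\begin{proof}
Let $h=g-f\neq0$, $\eps=\|A^{-1}h\|_\infty$, $\delta\in(0,\nu]$ and $t=1+\delta/\nu\le2$. Set $\Lambda=2(F+K)$, and let $\sigma=\delta$ in case (i) and $\sigma=\nu-\mu$ in case (ii). For $\psi=\Phi(v)$ with $0\le v\le2Fe$, both $tf$ and $tg$ satisfy \eqref{e:standing}, because $t\nu-\mu\ge\sigma$. Note also that
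\[
g\le tf-\delta+h,\qquad f\le tg-\delta-h .
\]

Step 1: \emph{If $\delta\ge\delta(h)$, then $d(f,g)\le C\delta+2\eps$.} Let $y\in\Q(f)$ and define
\[
\underline z:=S(g,\Phi(y)/t)\ \le\ \overline z:=S(g,\Phi(ty)).
\]
By Theorem \ref{t:comp} and subhomogeneity, we have in $\omega$
\begin{align*}
\overline z&\le S(tf,\Phi(ty))\le S(tf,t\Phi(y))=ty,\\
\underline z&=S(tg,\Phi(y))/t\ge S(f,\Phi(y))/t=y/t .
\end{align*}
In the same way, $\overline z\le ty+2\eps$ and $\underline z\ge y/t-2\eps$ in $\Omega$. The inequalities in $\omega$ give $\Phi(\overline z)\le\Phi(ty)$ and $\Phi(\underline z)\ge\Phi(y/t)\ge\Phi(y)/t$. Therefore $S(g,\Phi(\overline z))\le\overline z$ and $S(g,\Phi(\underline z))\ge\underline z$. By the Birkhoff--Tartar theorem there is $z\in\Q(g)\cap[\underline z,\overline z]$, and
\[
\|z-y\|_\infty\le(t-1)F\|e\|_\infty+2\eps .
\]
Exchanging $f$ and $g$ proves the claim.

Step 2: \emph{Choice of $\delta$.} In case (ii) take $\delta=\delta(h)$. If this exceeds $\nu$, the trivial bound $d(f,g)\le F\|e\|_\infty$ gives the conclusion of Step 1 as well. Both estimates now follow from \eqref{e:delta}, Lemma \ref{l:norm}, and the bounds $\|h\|_\infty\le F$ and $\eps\le|h|_\omega$.

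In case (i) we have $\gamma=c\delta^\beta$ and $\eps\le|h|_\omega\le C\exp(-\vartheta L)$. The condition $\delta\ge\delta(h)$ therefore follows from
\[
\delta^2\ge C\exp(-c'\delta^\beta L),
\]
where $c'=c\vartheta$. For large $L$ this holds with $\delta^\beta=2\log L/(c'\beta L)$, since the exponential then equals $L^{-2/\beta}$.

Step 3: \emph{Proof of (iii).} Since $H$ embeds compactly into $V'$, part (i) gives $d(f_n,f)\to0$. By \eqref{e:LS}, every solution satisfies $|Ay|\le F+K$. Hence $\|y-z\|_V^2\le C\|y-z\|_\infty$ for $y\in\Q(f)$ and $z\in\Q(f_n)$.
\end{proof}

\subsection{Failure above the threshold}
In Theorems \ref{t:fail} and \ref{t:sharp} we take $\Omega=B_1\subset\mathbb R^N$ and $A=-\Delta$, and $(r,\theta)$ are the polar coordinates of $(x_1,x_2)$. The first theorem shows that, as soon as $\mu>\nu$, a small monotone perturbation can collapse a continuum of solutions to either of its ends.

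\begin{thm}\label{t:fail}
Let $0<\nu<F$ and $\mu>\nu$. There is a Lipschitz map $\Phi:H^+\to H^1(\Omega)\cap L^\infty(\Omega)$, satisfying Assumption \ref{a:1} with $K=0$ and Assumption \ref{a:2}, with the following property. There are $f\in\U$ with $\mm(f)\ne\MM(f)$, and sequences $f_n^+\downarrow f$ and $f_n^-\uparrow f$ in $\U$ converging in every $L^p(\Omega)$, $p<\infty$, such that the sets $\Q(f_n^\pm)$ are singletons and
\[
\mm(f_n^+)\to\MM(f),\qquad\MM(f_n^-)\to\mm(f)\qquad\text{in }V.
\]
\end{thm}
\begin{proof}
Step 1: \emph{The data.} Let $\Sigma=\{r>0,\ |\theta|<\pi/24\}$, $b=(F-\nu)/2$ and $\eps=b/(128N)$. For $\eta>0$ put
\[
u_0=\eta\Big(r^{24}\cos^2(12\theta)\,\mathbf 1_\Sigma+\big((|x|-\tfrac12)^+\big)^2\Big).
\]
Then $u_0\in C^{1,1}(\overline\Omega)$, $0\le u_0\le2\eta$ and $0\le\Delta u_0\le C\eta$. Fix $\eta$ and $T-1>0$ so small that
\[
\Delta u_0\le F-\nu,\qquad T\nu\le\mu,\qquad F/T-\nu\ge b,\qquad2\eta+(T-1)F\le\eps/(8N).
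\]
Let $A\psi=\nu$ in $\Omega$ and $\psi=u_0$ on $\partial\Omega$, so that $\psi\ge\eta/4$. Let $f=\nu+\Delta u_0$ in $\{u_0>0\}$ and $f=F$ elsewhere. Then $f\in\U$, and $y_0:=\psi-u_0$ equals $S(f,\psi)$.

Let $x_*=(-1/4,0,\dots,0)$ and $E=B_{1/8}(x_*)$, so that $y_0=\psi$ on $E$. For $n\ge8$, obtain $f_n^+$ from $f$ by setting it equal to $F$ in $B_{1/n}$. Obtain $f_n^-$ by setting it equal to $\nu$ in $B_{1/n}(x_*)$.

Step 2: \emph{Let $g\in\{f,f_n^+\}$, $t\in[1,T]$ and $u=\psi-S(g/t,\psi)$. Then $u=0$ in $E$. If $g=f_n^+$, then also $u=0$ in $B_{1/(2n)}$.}

From $S(g/t,\psi)\ge y_0/t$ we get $u\le2\eta+(T-1)F\le\eps/(8N)$. Consider
\[
W=\eps\Big(r^2(2+\cos4\theta)+\frac{|x|^2}{2N}\Big),\qquad\Delta W=\eps(9-12\cos4\theta).
\]
In $\Sigma$ we have $\Delta W\le-\eps\le g/t-\nu$. In $B_{1/2}\setminus\Sigma$ we have $g=F$, so $\Delta W\le21\eps\le b\le g/t-\nu$. Since $W\ge\eps/(8N)$ on $\partial B_{1/2}$, \eqref{e:barrier} gives $u\le W\le4\eps|x|^2$ in $B_{1/2}$.

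Now let $B_s(z)\subset B_{1/2}$ be a ball with $|z|\le s$ in which $g=F$. On its boundary, $u\le16\eps s^2=bs^2/(8N)$. For $x_0\in B_{s/2}(z)$, the barrier $b|x-x_0|^2/(2N)$ in \eqref{e:barrier} shows that $u(x_0)=0$. The claim follows by taking $B_{1/4}(x_*)$ and $B_{1/n}$.

Step 3: \emph{The obstacle map.} With $\omega=B_{1/2}$, define
\[
\ell(v)=\frac{\int_\omega\max\{v,\,[v/\psi]_E\,y_0\}}{\int_\omega y_0},\qquad\Phi(v)=P_{[1,T]}(\ell(v))\,\psi .
\]
The functional $\ell$ is increasing, positively homogeneous and Lipschitz on $H^+$, and $\nu\le A\Phi(v)\le T\nu\le\mu$. So $\Phi$ has the stated properties. Write $y_t=S(g/t,\psi)$. The elements of $\Q(g)$ are the functions $S(g,t\psi)=ty_t$ with $t\in[1,T]$ and $t=P_{[1,T]}(t\ell(y_t))$.

If $g=f$, then $y_t\le y_0$, and $y_t=\psi$ on $E$ by Step 2. Thus $\ell(y_t)=1$ for all $t$. Hence $\mm(f)=S(f,\psi)$ and $\MM(f)=S(f,T\psi)$, and these differ by $(T-1)\psi$ on $E$.

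If $g=f_n^+$, then $y_t=\psi$ on $E$, and $y_t=\psi>y_0$ in $\Sigma\cap B_{1/(2n)}$. Thus $\ell(y_t)>1$, and only $t=T$ gives a solution.

If $g=f_n^-$ and $t>1$, then $y_t\le y_0$, and $Ay_t\le\nu/t<A\psi$ in $B_{1/n}(x_*)$. So $y_t<\psi=y_0$ on a subset of $E$ of positive measure. Thus $\ell(y_t)<1$, and only $t=1$ gives a solution.

We conclude that $\Q(f_n^+)=\{S(f_n^+,T\psi)\}$ and $\Q(f_n^-)=\{S(f_n^-,\psi)\}$. The assertion follows from the continuity of $S$ in its first argument.
\end{proof}

In particular, in the two monotone cases of \cite{AHR} mentioned in the introduction, uniform convergence cannot in general be replaced by convergence in $L^2$.

\subsection{Sharpness of the estimates}
The remaining examples use a converse of our method: for a suitable $\Phi$, stability of $\MM$ forces a comparison principle.

\begin{lem}\label{l:converse}
Let $\psi\in H^1(\Omega)$ satisfy $\psi\ge2k$ and $-K\le A\psi\le\mu$, where $K,\mu\ge0$. Let $f\in\U$ and $y_0=S(f,\psi)$. Let $\omega\subset\Omega$ be open, and suppose that $y_0=\psi$ on a set $E\subset\omega$ of positive measure. Then there is a map $\Phi$, satisfying Assumption \ref{a:1} and depending only on $v|_\omega$, with the following property. For every $g\in\U$ there is $t\in[1,2]$ such that
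\[
\MM(f)-\MM(g)\ge k(t-1)\text{ on }E,\qquad\text{and}\qquad S(tg,\psi)\ge y_0\text{ in }\omega\ \text{ if }t<2 .
\]
\end{lem}
\begin{proof}
Let $\ell(v)=\int_\omega\min\{v,[v/\psi]_E\,y_0\}/\int_\omega y_0$ and $\Phi(v)=P_{[1/2,1]}(\ell(v))\psi$. Since $\Phi\le\psi$ and $\Phi(y_0)=\psi$, we have $\MM(f)=y_0$. Define $t$ by $\Phi(\MM(g))=\psi/t$. Then $\MM(g)=S(tg,\psi)/t\le\psi/t$, which gives the first claim. If $t<2$, then $\ell(\MM(g))\ge1/t$, that is, $\ell(S(tg,\psi))\ge1$. As $S(tg,\psi)\le\psi$, this forces $S(tg,\psi)\ge y_0$ in $\omega$.
\end{proof}

The extremal configuration is a free boundary with a corner that is slightly wider than a right angle.

\begin{thm}\label{t:sharp}
Let $0<\sigma\le\min\{\nu,F-\nu\}$, $K\ge4N\sigma$ and $\alpha=\sqrt{32N\sigma/K}$. There is a map $\Phi$ that satisfies Assumption \ref{a:1} with this $K$, with $\mu=\nu-\sigma$ and with $k=c_N\min\{\nu,K\}$, and Assumption \ref{a:2}(a) with $\omega=B_{1/2}$, such that the following holds. For $0<\rho\le1/8$, the forcing terms $f=\nu+\sigma$ and $g_\rho=f-\sigma\mathbf 1_{\{r<\rho\}}$ satisfy
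\[
\|\MM(f)-\MM(g_\rho)\|_1\ge c\,k\sigma\rho^\alpha ,
\]
where $c>0$ depends only on $N$ and $F$.
\end{thm}
\begin{proof}
Let $b=K/(2N)\ge2\sigma$, and define $\phi\in(0,\pi/4]$ by $\sin^2\phi=\sigma/b$. Let $\Sigma=\{r>0,\ |\theta|<\pi/4+\phi\}$ and
\[
U=\frac b2r^2\cdot\begin{cases}\sin^2\phi+\sin\phi\cos\phi\cos2\theta,&|\theta|\le\pi/4,\\ \sin^2(\pi/4+\phi-|\theta|),&\pi/4\le|\theta|\le\pi/4+\phi,\\ 0,&\text{otherwise.}\end{cases}
\]
Then $U\in C^{1,1}$ is positive exactly in $\Sigma$, and $\Delta U$ equals $2\sigma$, $b$ and $0$ in the three regions. Put $u=U+\frac b2((|x|-\frac12)^+)^2$ and $D=\{u>0\}\cap\Omega$, so that $2\sigma\le\Delta u\le K$ in $D$. Let
\[
y_0=A^{-1}(f\mathbf 1_D),\qquad\psi=y_0+u .
\]
Then $y_0=S(f,\psi)$, and $A\psi=(f-\Delta u)\mathbf 1_D$ takes values in $[-K,\mu]$. We have $y_0\ge c_N\nu$ in $B_{3/4}$ and $u\ge b/32$ outside $B_{3/4}$, so $\psi\ge2k$ after decreasing $c_N$. We apply Lemma \ref{l:converse} with $E=B_{1/2}\setminus\overline\Sigma$ and $g=g_\rho$. Since $|E|\ge|B_{1/2}|/2$, it suffices to prove that $t-1\ge c\sigma\rho^\alpha$. We may assume $t<2$.

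Let $z=S(tg_\rho,\psi)-y_0$. By \eqref{e:LS}, $z\in W^{2,p}_{\rm loc}(\Omega)$ for all $p<\infty$. Lemma \ref{l:converse} and the bounds $S(tg_\rho,\psi)\le\min\{\psi,ty_0\}$ give
\[
0\le z\le\min\{U,(t-1)F\}\quad\text{in }B_{1/2}.
\]
In particular $z$ and $\nabla z$ vanish on $\partial\Sigma\cap B_{1/2}$. Moreover, by \eqref{e:LS},
\[
-\Delta z\le tg_\rho-f\le(t-1)F-\sigma\mathbf 1_{\{r<\rho\}}\quad\text{in }\Sigma\cap B_{1/2}.
\]

Let $a=2\pi/(\pi+4\phi)\in[1,2)$. The function $r^{-a}\cos(a\theta)$ is positive and harmonic in $\Sigma$. Let $\Gamma$ be its product with a fixed radial cutoff function that is supported in $B_{1/2}$ and equals $1$ in $B_{1/4}$. Then $\Gamma+|\Delta\Gamma|\le C_Nr^{-a}$ in $\Sigma$. We apply Green's formula in $\Sigma\cap\{r>s\}$. On $\{r=s\}$ we have $z=O(s^2)$, and $\nabla z=O(s^{a'})$ for every $a'<1$. As $a<2$, the boundary terms vanish in the limit $s\to0$, and $\int_\Sigma\Gamma\Delta z=\int_\Sigma z\Delta\Gamma$. Therefore
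\[
\sigma\int_{\Sigma\cap\{r<\rho\}}\Gamma\le C_NF(t-1)\int_{B_{1/2}}r^{-a}.
\]
The integral on the left is at least $c_N\rho^{2-a}/(2-a)$, and the one on the right is at most $C_N/(2-a)$. Finally, $2-a\le8\phi/\pi\le4\sin\phi=\alpha$.
\end{proof}

\begin{remark}\label{r:sharp}
We have $\|f-g_\rho\|_p\le C\rho^{2/p}$ and $\|f-g_\rho\|_{V'}\le C\rho$. This has three consequences.
\begin{itemize}
\item[(a)] The map $\MM$ is not Lipschitz with respect to $L^p$ if $p<2/\alpha$, and it is not H\"older with respect to $V'$ with any exponent above $\alpha$. If also $K\ge F$, then $2/\alpha\ge\sqrt{\kappa/(16N)}$. In this range of parameters, both exponents in Theorem \ref{t:main}(ii) are thus optimal for the Laplacian up to factors that depend only on $N$.
\item[(b)] Fix $K$, let $\sigma\to0$, and take $\rho=\exp(-\sigma^{-1/2})$. The resulting maps satisfy Assumption \ref{a:1} with $\mu=\nu$ and the same $k$ and $K$, and $d(f,g_\rho)\ge c\sigma\ge cL^{-2}$. So the bound $C(\log L/L)^2$ of Theorem \ref{t:main}(i) is optimal among bounds uniform in $\Phi$, up to the factor $(\log L)^2$.
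\item[(c)] Fix $\sigma$, let $K\to\infty$, and take $\rho=\exp(-\sqrt K)$. Then $d(f,g_\rho)\ge c$. Without the lower bound on $A\Phi$ there is therefore no modulus of continuity that is uniform in $\Phi$.
\end{itemize}
\end{remark}

Assumption \ref{a:2} cannot be dropped either, even for flat obstacles.

\begin{ex}
Let $\Omega=(0,1)^2$, $A=-\Delta$, $f=F$ and $\psi\equiv2k<F\|e\|_\infty$. The contact set $E$ has positive measure, since otherwise \eqref{e:LS} would give $S(f,\psi)=Fe$. Take $\Phi$ from Lemma \ref{l:converse}, with $\omega=\Omega$ and $K=\mu=0$. Let $g_n=\nu$ in $B_{1/n}\cap\Omega$ and $g_n=F$ elsewhere.

Suppose that the corresponding $t$ satisfies $t<\min\{2,F/\nu\}$. Then $z=S(tg_n,\psi)-y_0\ge0$. Near the corner both solutions lie below the obstacle, so $\Delta z=F-t\nu>0$ there. For small $r$, the bounded function $I(r)=\int_0^{\pi/2}z\sin2\theta\,d\theta$ solves $I''+I'/r-4I/r^2=F-t\nu$. Hence $I(r)=\frac14(F-t\nu)r^2\log r+O(r^2)$. This is negative for small $r$, a contradiction. Thus $t\ge\min\{2,F/\nu\}$ and $\MM(g_n)\not\to\MM(f)$, although $g_n\to f$ in every $L^p$ with $p<\infty$.
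\end{ex}

\section{The control problem}\label{s:control}

We can now solve \eqref{e:P} without compactness of the controls in $L^\infty(\Omega)$.

\begin{thm}\label{t:control}
Let $U_{\rm ad}\subset\U$ be non-empty and weakly closed in $L^2(\Omega)$. Let $J_1:V\times V\to\mathbb R$ be lower semicontinuous, and let $J_2:U_{\rm ad}\to\mathbb R$ be weakly lower semicontinuous in $L^2(\Omega)$.
\begin{itemize}
\item[(i)] If Assumptions \ref{a:1} and \ref{a:2} hold with $\mu\le\nu$, then \eqref{e:P} has a solution.
\item[(ii)] For every $\mu>\nu$ there are data satisfying all the other hypotheses, with $U_{\rm ad}=\U$ and quadratic $J_1$ and $J_2$, for which \eqref{e:P} has no solution.
\end{itemize}
\end{thm}
\begin{proof}
(i) The set $U_{\rm ad}$ is weakly sequentially compact in $L^2(\Omega)$. By Theorem \ref{t:main}(iii), the objective is weakly sequentially lower semicontinuous on it.

(ii) Take $\Phi$ and $f$ from Theorem \ref{t:fail}, put $y_d=\mm(f)$, and minimize
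\[
\tfrac12\|\MM(g)-\mm(g)\|_2^2+\tfrac12\|\mm(g)-y_d\|_2^2+\tfrac12\|g-f\|_2^2
\]
over $g\in\U$. This tends to zero along $f_n^-$. It can vanish only at $g=f$, where the first term is positive.
\end{proof}

Part (i) covers the objective proposed in \cite{AHR}, which penalizes $\MM(f)-\mm(f)$ and tracks a desired state, now with an $L^2$ cost and box constraints. For the plate of section \ref{s:example} it applies with any $0<\nu<F$. For molds with finitely many modes it applies under Assumption \ref{a:2} as soon as $\nu\ge\mu$.

\section{Conclusion}

Under Assumptions \ref{a:1} and \ref{a:2}, the solution set is stable under weak perturbations when the smallest admissible load $\nu$ is at least the bound $\mu$ on $A\Phi$, and this threshold cannot be moved. For the Laplacian we found the optimal order of the H\"older and Lebesgue exponents. For measurable coefficients we proved only $p\le C\kappa$, and we do not know whether this can be improved. We also do not know whether the factor $(\log L)^2$ at the threshold is needed. Obstacle maps for which $A\Phi$ is unbounded, as can happen in impulse control, are not covered.

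\end{document}
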